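# Beyond Donor Fidelity: Sharp Limits on How Often Matching Pushes an Interchange Off the Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Interchange-Group Sobol Decomposition (IGSD) draws replacement activations from donors that match the recipient in output and attribution features, with the aim of keeping the swapped state realistic. We ask whether matching can have the opposite effect. The *singular mass* of a donor rule is the probability that the swap lands in a set of states having probability zero under both clean runs and random-donor swaps. For piecewise analytic features, we identify it with the failure probability of a Jacobian rank test and determine its largest value. With one feature the maximum is $1/4$. With $m\ge2$ features it is exactly $1-\binom{m}{\lfloor m/2\rfloor}^{-1}$. Both values are attained by independent components, for which random donors reproduce the clean law. The upper bound rests on a new sharp inequality that extends the probabilistic Sperner theorem from sets to pairs of subspaces. In a three-component ReLU example, matching reverses the IGSD ranking while the off-manifold flag stays silent.

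## 1 Introduction

An interchange intervention combines one prompt's activation with the rest of another prompt's computation. Its interpretation depends on whether the resulting hybrid resembles a state that the model actually visits. Guo, Du and Chen (2026) address this in IGSD by choosing each donor among the recipient's nearest neighbors in clean margin and per-layer direct logit attribution (DLA). They propose tighter and richer matching as the remedy for the off-manifold risk that remains. These features, however, depend on both the replaced activation and the retained state. Equating them across two prompts can impose a relation between the two halves of the hybrid that clean states do not satisfy.

Two redundant components illustrate the problem. Let $U,V$ be independent and uniform on $(0,1)$, and let the output be $Y=\max(U,V)$. With a random donor $(U',V')$, the hybrid $(U',V)$ has exactly the clean law. Now match the donor on $Y$. With probability $1/4$, the donor attains its maximum at $U'$ and the recipient attains its maximum at $V$, so $U'=V$. Clean runs produce such a tie with probability zero.

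We call the probability of such impossible states the *singular mass*, and we ask how large $m$ matching features can make it. Table 1 gives the answer. The example above is already the worst case for one feature.

**Table 1: Largest singular mass**, over all activation dimensions, state densities and piecewise analytic features.

| Features $m$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| Maximum | $1/4$ | $1/2$ | $2/3$ | $5/6$ | $19/20$ | $251/252$ |

There are three main results. (1) A rank test on the recipient and donor Jacobians decides which matched swaps are singular (Proposition 1). (2) A sharp inequality for random pairs of subspaces bounds the failure probability of this test, and explicit features attain the bound for every $m$ (Propositions 2 and 3). (3) The nearest-neighbor rule inherits the effect in large pools, where it can assign the top rank and a content-transport label to components whose true Sobol index is nearly zero (Propositions 4 and 5).

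## 2 Related Work and Setup

### 2.1 Related work

**Off-manifold interventions.** Makelov et al. (2024) show that patching can activate dormant pathways, and Liu and Chen (2026) plant such pathways to evaluate detectors. Grant et al. (2026) prove that exhaustive coordinate patching leaves the activation manifold for most geometries, with axis-aligned boxes as the exception. Our extremal examples are uniform on a box, so their divergence in law comes entirely from the donor rule.

**Conditional resampling.** Conditioning on the *retained* variables is a standard remedy for extrapolation in permutation importance (Hooker et al., 2021; Reyero-Lobo et al., 2025). Causal scrubbing resamples among inputs that a hypothesis treats as equivalent (Chan et al., 2022). It is classical that conditioning on a common effect creates dependence (Berkson, 1946). We study when that dependence becomes an exact constraint on the hybrid, and we know of no earlier bound on how often this happens.

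**Sperner and two-families inequalities.** For i.i.d. random subsets $S,S'$ of an $m$-element set with $m\ge2$, one has $\Pr(S\subseteq S')\ge\binom{m}{\lfloor m/2\rfloor}^{-1}$ (Baumert et al., 1980; see also Shearer and Kleitman, 1979). This is the coordinate case of our Proposition 2. For general subspaces, Lovász (1977), Scott and Wilmer (2021), and most recently Huang and Wang (2026) bound families with prescribed nonzero cross intersections. Combining the weighted forms of these bounds with the theorem of Motzkin and Straus (1965) gives only half of the constant we need. We obtain the exact constant through a new graph inequality. Its proof uses the root-system method of Cameron et al. (1976) and Doob and Cvetković (1979), and an exchange argument of Favaron (1985).

### 2.2 Setup

Write the state as $X=(U,V)\in\mathbb R^d$, with law $P$. The block $U$ is the activation to be replaced, and $V$ is everything the recipient keeps. The output $Y(X)$ and the features $F(X)\in\mathbb R^m$ are functions of the state. We assume that $P$ has a density, and we allow $U$ and $V$ to be dependent.

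A *matched pair* consists of a recipient $X$ and a donor $X'=(U',V')$ that are conditionally i.i.d. given their common feature value, with $X\sim P$. This is the large-pool limit of nearest-neighbor matching (Proposition 4). Let $Q$ be the law of the hybrid $H=(U',V)$, and let $R=P_U\otimes P_V$ be the law of a random-donor hybrid. The IGSD indices are

$$
\mathrm{ST}_{\rm swap}=\frac{\mathbb E(Y(X)-Y(H))^2}{2\,\mathrm{Var}\,Y},\qquad
\mathrm{ST}_{\rm zero}=\frac{\mathbb E(Y(X)-Y(0,V))^2}{2\,\mathrm{Var}\,Y},\qquad
\delta=\mathrm{ST}_{\rm swap}-\mathrm{ST}_{\rm zero}.
$$

IGSD reads $\delta>0$ as content transport and $\delta<0$ as a deletion-sensitive substrate. It flags an index above one as off-manifold.

## 3 The Singular Mass of a Matched Swap

### 3.1 A rank test for each pair

Define

$$
s=\sup\{Q(Z): Z\text{ Borel},\ R(Z)=0\}.
$$

Since $P$ has a density, every $R$-null set is also $P$-null. Proposition 1 shows that

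$$
s=\Pr\Bigl\{\operatorname{rank}\bigl[\,D_uF(X)\ \ D_vF(X')\,\bigr]<\operatorname{rank}DF(X)\Bigr\}.\tag{1}
$$

The matrix in (1) joins the Jacobians of the two blocks that the swap discards. It loses rank when some combination of features depends, to first order, only on $V$ at the recipient and only on $U'$ at the donor. Matching then forces an equation between the two blocks that the swap keeps.

### 3.2 The worst case

Put

$$
\lambda_1=\tfrac34,\qquad \lambda_m=\binom{m}{\lfloor m/2\rfloor}^{-1}\quad(m\ge2).
$$

Let $(L,M)$ be a random pair of subspaces of $\mathbb R^m$ with $L\cap M=0$, and let $(L',M')$ be an independent copy. Proposition 2 states that

$$
\Pr\{L\cap M'=0\}\ge\lambda_m .
$$

Applying this to the orthogonal complements of the Jacobian column spaces gives our main result, Proposition 3:

$$
\max s=1-\lambda_m .\tag{2}
$$

The same proposition gives a finer bound. If deleting the $V$-columns of $DF$ lowers its rank by at most $a$, and deleting the $U$-columns lowers it by at most $b$, then $s\le1-\binom{a+b}{a}^{-1}$.

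### 3.3 Guarantees for nearest-neighbor donors

For a pool of $n$ prompts and $k=o(n)$ neighbors, empirical averages over recipient–donor pairs converge to matched-pair expectations (Proposition 4). That proposition also gives $s$ an operational meaning. Among continuous $[0,1]$-valued units whose mean activity under random donors tends to zero, the largest limiting mean activity under matched donors is exactly $s$. Thus (2) is the sharp limit on how strongly matching alone can activate a dormant pathway.

## 4 Examples

### 4.1 Redundant components and layer totals

The effect in the introductory example is visible at the sizes used by Guo et al., $n=500$ and $k=10$. A swap combines two maxima with probability $1/4$. The mean gap $|U'-V|$ among those swaps is at most $0.022$, against $1/3$ for clean states (Appendix B.4).

For $m\ge2$, take independent uniform activations $G_1,\dots,G_m$, swap $\lfloor m/2\rfloor$ of them, and match on the totals $F_j=\sum_iG_i^j$ for $j\le m$. These features attain (2). They are the per-layer DLAs of a residual network without normalization whose $j$th layer writes $F_j$ along the readout direction. Its margin $Y=\sum_jF_j$ adds no further matching information.

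### 4.2 A role reversal that the flag misses

Let $G_1,G_2$ be uniform on $(0,1)$ and $G_3$ uniform on $(-1,1)$, all independent. Match donors on the output

$$
Y_\varepsilon=(G_3)_+-\varepsilon\max(G_1,G_2)+\bigl(1-|G_1-G_2|/\varepsilon\bigr)_+,\tag{3}
$$

which is a ReLU network with one hidden layer. For small $\varepsilon$, almost all of its variance comes from $G_3$. Proposition 5 gives the limits in Table 2.

**Table 2: Limits as $\varepsilon\to0$.** The random-donor index is the true total Sobol index.

| Component | $\mathrm{ST}_{\rm swap}$, random | $\mathrm{ST}_{\rm swap}$, matched | $\mathrm{ST}_{\rm zero}$ | $\delta$, random | $\delta$, matched |
|---|---|---|---|---|---|
| $G_1$ or $G_2$ | $0$ | $3/5$ | $0$ | $0$ | $+3/5$ |
| $G_3$ | $1$ | $0$ | $4/5$ | $+1/5$ | $-4/5$ |

Matching nearly fixes $(G_3)_+$, so the dominant component is labeled a substrate. It also creates ties that trigger the last term of (3), so two negligible components are labeled content channels. Every index that IGSD computes stays below one. At any sufficiently large fixed pool size, the reversal persists for all readouts uniformly close to (3), including smooth ones.

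## 5 Discussion and Limitations

Tighter or richer matching does not by itself make a swap more realistic. One way to remove the singular mass is to match on features of the zero-ablated pass, which IGSD already runs. Those features depend only on $V$, so Proposition 3(ii) gives $s=0$. For independent blocks the hybrid then has exactly the clean law at every pool size. This is the usual conditional-resampling design, and it requires a separate donor map for each component.

Our results concern worst cases, and we report no experiments. The state density is an idealization, and a pool of 500 prompts is far from exact matching in a dozen dimensions. The singular mass bounds the total variation between $Q$ and $P$ only from below, so $s=0$ does not certify a swap. It vanishes whenever one block alone always attains the rank of $DF$, as may well happen in wide smooth networks. Finally, Guo et al. report that the ordering of their two focal factual-recall components persists with random donors. The mechanism studied here therefore does not explain that finding.

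# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Notation and quoted results |
| B.1 | The rank test |
| B.2 | The subspace inequality |
| B.3 | The sharp singular mass |
| B.4 | Nearest-neighbor donors |
| B.5 | The role reversal |

## A Notation

Let $A(x)$, $B(x)$ and $T(x)=A(x)+B(x)$ be the column spaces of $D_uF(x)$, $D_vF(x)$ and $DF(x)$. We write $0$ for the zero subspace. Besides Sard's theorem and the integrality of bipartite flows, we use three published results.

**Fact 1** (Scott and Wilmer, 2021, Theorem 4.5). *Let $(L_i,M_i)$ be a finite sequence of pairs of subspaces of a finite-dimensional real space, with dimensions $(a_i,b_i)$. Suppose that $L_i\cap M_i=0$, that $L_i\cap M_j\ne0$ for $i<j$, and that $a_i$ is nondecreasing and $b_i$ is nonincreasing. Then $\sum_i\binom{a_i+b_i}{a_i}^{-1}\le1$.*

The original statement assumes nonzero subspaces. For two or more pairs this follows from the hypotheses, and for one pair the bound is trivial.

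**Fact 2** (Conway and Sloane, 1999, Chapter 4). *An indecomposable positive definite integral lattice generated by vectors of squared length $2$ is $A_\nu$, $D_\nu$, $E_6$, $E_7$ or $E_8$. The first two types are sublattices of a standard integer lattice. Modulo $2$, squared lengths in the duals of $E_6$, $E_7$ and $E_8$ lie in $\{0,\frac43\}$, $\{0,\frac32\}$ and $\{0\}$, respectively.*

**Fact 3** (Stone, 1977; Devroye et al., 1996, Chapter 5). *Let $F_1,\dots,F_n$ be i.i.d. in a Euclidean space. Let $F_J$ be uniform among the $k$ nearest neighbors of $F_1$ in $F_2,\dots,F_n$, with ties broken at random. If $k/n\to0$, then $\mathbb E|g(F_J)-g(F_1)|\to0$ for every bounded Borel $g$.*

## B Theoretical Foundations

### B.1 The Rank Test: Statement and Proof

**Assumption 1 (Continuous state).** $P$ has a Lebesgue density on $\mathbb R^d$.

**Assumption 2 (Piecewise regular features).** $F$ is Borel. On an open set $\Omega$ with $P(\Omega)=1$, it is $C^\infty$ and has locally constant rank.

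Given Assumption 1, every finite composition of real-analytic maps, ReLUs, absolute values and maxima satisfies Assumption 2. Indeed, an analytic function on a connected open set either vanishes identically or has a relatively closed null zero set. Apply this successively to the arguments of the nonsmooth operations, and then to the Jacobian minors.

**Proposition 1 (The rank test identifies the singular mass).** *Under Assumptions 1 and 2:*

*(i) (Common tangent space) $T(X)=T(X')$ almost surely.*

*(ii) (Exact formula) $s=\Pr\{A(X)+B(X')\ne T(X)\}$, which is (1).*

*Proof.* *Step 1 (common coordinates).* Let $\Omega_r\subseteq\Omega$ be the open set on which $DF$ has rank $r$. For each $x\in\Omega_r$, almost every linear map $\mathbb R^m\to\mathbb R^r$ is injective on $T(x)$. By Fubini's theorem, a single map $\pi_r$ has this property for $P$-almost every $x\in\Omega_r$. The property is open in $x$, so after shrinking $\Omega$ it holds throughout $\Omega_r$.

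Thus $\pi_rF$ is a submersion on $\Omega_r$, and its differential has the same kernel as $DF$. Cover $\Omega$ by countably many open sets $O_\alpha$, each of constant rank $r_\alpha$. Choose them so that each has smooth coordinates $(t,y)$ ranging over an open box, with $t=\pi_{r_\alpha}F(x)$. In these coordinates $F=\gamma_\alpha(t)$, where $\gamma_\alpha$ is smooth and $\pi_{r_\alpha}\gamma_\alpha(t)=t$.

*Step 2 (the law of a pair).* Consider the event $E=\{X\in O_\alpha,\ X'\in O_\beta\}$. If $r_\alpha<r_\beta$, then on $E$ the vector $\pi_{r_\beta}F(X')$ lies in the image of $\pi_{r_\beta}\gamma_\alpha$, which is Lebesgue-null in $\mathbb R^{r_\beta}$. That vector has a density on $\{X'\in O_\beta\}$, so $\Pr(E)=0$. By symmetry we may assume $r_\alpha=r_\beta$. On $E$, the two states then have coordinates $(t,y)$ and $(t,y')$ with the same $t$.

The restriction of $P$ to $O_\alpha$ has a density in $(t,y)$, and there $t$ and $F$ determine each other. Hence, for almost every feature value $f$, the restriction of $P(\cdot\mid F=f)$ to $O_\alpha$ is absolutely continuous in $y$. The same holds for $O_\beta$ and $y'$. By conditional independence, the conditional law of $(y,y')$ restricted to $E$ is absolutely continuous. The law of $t$ restricted to $E$ is also absolutely continuous, and $f=\gamma_\alpha(t)$ there. So $(t,y,y')$ has a density on $E$.

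On $E$ we have $\gamma_\alpha(t)=\gamma_\beta(t)$. The derivative of a smooth map vanishes almost everywhere on its zero set. Therefore $D\gamma_\alpha(t)=D\gamma_\beta(t)$ almost surely on $E$. Taking column spaces proves (i).

*Step 3 (the differential of the swap).* On the open set where both charts are defined, let $\Theta(t,y,y')=(u',v)$. This map is smooth. Fix a point with $D\gamma_\alpha(t)=D\gamma_\beta(t)$, corresponding to states $x,x'$. This common derivative is injective. Tangent vectors at the point therefore correspond exactly to displacements $(\xi,\eta)$ of $x$ and $(\xi',\eta')$ of $x'$ satisfying

$$
D_uF(x)\xi+D_vF(x)\eta=D_uF(x')\xi'+D_vF(x')\eta'.
$$

The differential $D\Theta$ sends such a vector to $(\xi',\eta)$. It is onto exactly when the equation can be solved for $(\xi,\eta')$ for every $(\xi',\eta)$, that is, when

$$
A(x')+B(x)\subseteq A(x)+B(x').
$$

Since $A(x)+B(x)=T(x)=T(x')$, this is equivalent to $A(x)+B(x')=T(x)$.

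*Step 4 (separating the two parts).* By Sard's theorem, the critical values of $\Theta$ form a Lebesgue-null set. On its regular set $\Theta$ is a submersion, so it carries absolutely continuous measures to absolutely continuous measures. There are countably many chart pairs. Hence $H$ lies in a fixed null set almost surely when the test fails, and its law is absolutely continuous when the test passes.

Finally, $Q$ has marginals $P_U$ and $P_V$, so it is concentrated where the product density of $R$ is positive. On that set, $R$-null and Lebesgue-null sets coincide. This proves (ii). ∎

### B.2 Proposition 2: A Probabilistic Two-Families Inequality

**Proposition 2.** *Let $(L,M)$ be a random pair of subspaces of $\mathbb R^m$ with $L\cap M=0$ almost surely, and let $(L',M')$ be an independent copy.*

*(i) (Arbitrary dimensions) $\Pr\{L\cap M'=0\}\ge\lambda_m$.*

*(ii) (Bounded dimensions) If $\dim L\le a$ and $\dim M\le b$ almost surely, then $\Pr\{L\cap M'=0\}\ge\binom{a+b}{a}^{-1}$.*

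The proof of (i) uses a graph inequality. For a finite nonempty simple graph $G$ and a probability vector $p$ on its vertices, put

$$
q_G(p)=\sum_ip_i^2+\sum_{\{i,j\}\in E(G)}p_ip_j,\qquad \kappa(G)=\frac1{\min_pq_G(p)}.
$$

Let $\psi(G)$ be the maximum of $n_1+\frac32n_2+2n_3$ over induced subgraphs that are disjoint unions of $n_1$ isolated vertices, $n_2$ edges and $n_3$ triangles.

**Lemma 1.** $\kappa(G)\le\psi(G)$.

*Proof.* *Step 1 (a counterexample generates a root lattice).* Take a counterexample with the least number $\nu$ of vertices. Clearly $\nu\ge2$. Both $\psi$ and $\kappa$ add over connected components, the latter by Cauchy–Schwarz, so $G$ is connected. Deleting vertices cannot increase $\psi$, so every minimizer $p$ of $q_G$ has full support.

Let $K$ be $2I$ plus the adjacency matrix, so that $q_G(p)=\frac12p^\top Kp$. For a minimizer $p$, put $z=\kappa p$. The first-order conditions give

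$$
Kz=2\cdot\mathbf 1,\qquad z_i>0,\qquad \sum_iz_i=\kappa.\tag{4}
$$

If a nonzero $\xi\perp\mathbf 1$ had $\xi^\top K\xi\le0$, moving $p$ along $\xi$ would produce a minimizer with a zero coordinate. So $K$ is positive definite on $\mathbf 1^\perp$. By (4), $z$ is $K$-orthogonal to $\mathbf 1^\perp$ and $z^\top Kz>0$. Hence $K$ is positive definite.

Thus $K$ is the Gram matrix of linearly independent vectors $\rho_1,\dots,\rho_\nu$, with squared lengths $2$ and mutual inner products in $\{0,1\}$. The even lattice they generate is indecomposable, because $G$ is connected and each $\rho_i$ would lie in a single summand of an orthogonal decomposition. The vector $\omega=\frac12\sum_iz_i\rho_i$ satisfies

$$
\langle\omega,\rho_i\rangle=1\ \text{ for all }i,\qquad \kappa=2|\omega|^2.
$$

In particular, $\omega$ lies in the dual lattice. We go through the cases of Fact 2.

*Step 2 (types $A$ and $D$ give line graphs).* Here each $\rho_i$ has the form $\pm e_a\pm e_b$. Suppose two of them have the same support. After changing signs of coordinates, they are $e_a+e_b$ and $e_a-e_b$. No third vector has this support, by independence. No other vector involves $b$, since inner products are nonnegative. By connectivity, some vector is $e_a+e_c$, after a further sign change.

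It follows that $\omega_a=1$ and $\omega_c=0$. Since all $z_i$ are positive, some vector has $c$-coordinate $-1$. Its inner product with $e_a+e_c$ is nonnegative, so it equals $e_a-e_c$. These four vectors are linearly dependent, a contradiction.

Hence any two vectors share at most one coordinate, and they have the same sign there. After sign changes, every $\rho_i$ has the form $e_a+e_b$. The vectors are then the edges of a connected simple graph $\Gamma$, and $G$ is the line graph of $\Gamma$. Let $w_a=2\omega_a$, which is the sum of $z_i$ over the edges at $a$. Then $w_a+w_b=2$ on every edge $ab$.

*Step 3 ($\Gamma$ is not bipartite).* An odd cycle and connectivity force $w\equiv1$. An edge at a leaf would have $z_i=1$, and its other endpoint would have $w>1$. So $\Gamma$ has no leaves. By independence it has no more edges than vertices, so it is an odd cycle.

Then $G$ is the same cycle and $\kappa=\frac12\sum_aw_a=\nu/2$. This cycle has an induced subgraph consisting of one edge and $(\nu-3)/2$ isolated vertices. Hence $\psi\ge\nu/2=\kappa$.

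*Step 4 ($\Gamma$ is bipartite).* Let the sides have sizes $\sigma\le\tau$. The function $w$ is constant on each side and sums to $\kappa$ there. Thus $\kappa/\sigma+\kappa/\tau=2$, and

$$
\kappa=\frac{2\sigma\tau}{\sigma+\tau}\le\min\Bigl\{\frac{\sigma+\tau}2,\ 2\sigma\Bigr\}.
$$

The edge weights $\tau z_i/\kappa$ sum to $1$ at each vertex of the second side and to $\tau/\sigma$ at each vertex of the first. By integrality of flows, some edge set has degree $1$ throughout the second side and degree $\lfloor\tau/\sigma\rfloor$ or $\lceil\tau/\sigma\rceil$ throughout the first. It consists of $\sigma$ vertex-disjoint stars. In $G$, these are $\sigma$ mutually nonadjacent cliques with $\tau$ vertices in total.

If $\tau\le3\sigma$, each clique has size $c\in\{1,2,3\}$ and contributes $(c+1)/2$, so $\psi\ge(\sigma+\tau)/2$. Otherwise each clique contains a triangle, so $\psi\ge2\sigma$. In both cases $\psi\ge\kappa$.

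*Step 5 (type $E$).* Summing the equations in (4) gives $\sum_i(2+\deg i)z_i=2\nu$. Hence $0<\kappa\le2\nu/3\le16/3$. By Fact 2, either $\kappa=8/3$ with $\nu=6$, or $\kappa\in\{3,4\}$.

In the first case, the $z$-weighted mean degree is $5/2$. Some vertex therefore has at least three non-neighbors. Three of them either include a nonadjacent pair or form a triangle. Either way $\psi\ge3>\kappa$.

In the second case, choose a set $S$ that induces only isolated vertices and disjoint edges, and that maximizes $n_1+\frac32n_2$. Every vertex $v\notin S$ has at least two neighbors in $S$. Indeed, if $v$ had no neighbor in $S$, or one neighbor that is isolated in $S$, adding $v$ would increase the objective. If its only neighbor were an endpoint of an edge of $S$, replacing that neighbor by $v$ would do so.

Therefore $K\mathbf 1_S\ge2\cdot\mathbf 1$, with strict inequality at the endpoints of edges of $S$. By (4),

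$$
2|S|=z^\top K\mathbf 1_S\ge2\kappa,
$$

and the inequality is strict if $n_2>0$. If $n_2=0$, then $\psi\ge|S|\ge\kappa$. Otherwise $\psi\ge\frac34|S|\ge\frac34(\kappa+1)$. Since $2\psi$ is an integer, this gives $\psi\ge\kappa$ for $\kappa\in\{3,4\}$. No counterexample exists. ∎

*Proof of Proposition 2.* *Step 1 (finite lists).* For a list of $n$ pairs with $L_i\cap M_i=0$, draw an arc $i\to j$ when $L_i\cap M_j=0$, including loops. It suffices to show that there are at least $\lambda n^2$ arcs, where $\lambda$ is the claimed bound. Applying this to $n$ independent copies and taking expectations gives

$$
n+n(n-1)\Pr\{L\cap M'=0\}\ge\lambda n^2,
$$

and we let $n\to\infty$.

For (i), enlarge each $M_i$ so that $L_i\oplus M_i=\mathbb R^m$. This can only remove arcs. With $a_i=\dim L_i$, an arc $i\to j$ now implies $a_i\le a_j$. If $m=1$, an arc is missing only when $a_i=1$ and $a_j=0$, which happens at most $n^2/4$ times. From now on let $m\ge2$ and $N=\binom m{\lfloor m/2\rfloor}$.

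*Step 2 (removing two-way arcs).* Minimize $\sum_{i\to j}p_ip_j$ over probability vectors, and choose a minimizer with smallest support. Suppose distinct $i,j$ in the support have arcs in both directions. The objective is then affine along $e_i-e_j$, so one of the two weights can be moved to zero without increasing it. This contradicts the choice of $p$.

Let $G$ be the simple graph on the support whose edges are the non-loop arcs. The minimum equals $q_G(p)$, which is at least $1/\psi(G)$ by Lemma 1. It remains to prove $\psi(G)\le N$.

*Step 3 (turning components into subspace pairs).* Take an induced subgraph attaining $\psi(G)$. Give a pair of subspaces with dimensions $(a,b)$ the weight $\binom{a+b}a^{-1}$. We assign pairs to each component as follows.

- An isolated vertex $i$ receives $(L_i,M_i)$, which has weight at least $1/N$.
- An arc $i\to j$ with $a_i=a_j$ receives $(L_j,M_j)$ followed by $(L_i,M_i)$. Their total weight is at least $2/N$. By Step 2, $L_j\cap M_i\ne0$.
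- An arc $i\to j$ with $a_i<a_j$ receives a single pair. Choose an integer $a$ with $a_i\le a<a_j$, avoiding $a=(m-1)/2$ if possible. Enlarge $(L_i,M_j)$ to a pair with zero intersection and dimensions $(a,m-1-a)$.

In the last case, suppose first that $a\ne(m-1)/2$. One of $\binom{m-1}{a\pm1}$ is then at least $\binom{m-1}a$, so Pascal's rule shows that the weight is at least $2/N$. The value $a=(m-1)/2$ is forced only when $m=2h+1$ and $(a_i,a_j)=(h,h+1)$. Call such an arc *central*. Since $h\ge1$, its weight is

$$
\binom{2h}h^{-1}=\frac{2h+1}{(h+1)N}\ge\frac3{2N}.
$$

Central arcs form a bipartite graph, so every triangle contains a noncentral arc. Give each triangle the pairs of one such arc, which have total weight at least $2/N$. The total weight over all components is then at least $\psi(G)/N$.

*Step 4 (ordering the pairs).* Sort the pairs by their dimensions in the order

$$
(0,m),\ (0,m-1),\ (1,m-1),\ (1,m-2),\ \dots,\ (m,0),
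$$

keeping the order prescribed within each component. The first dimension is nondecreasing and the second is nonincreasing. No arc joins different components, and enlarging subspaces preserves nonzero intersections. Fact 1 therefore applies and gives $\psi(G)/N\le1$. This proves (i).

*Step 5 (bounded dimensions).* For (ii) we use the random-order argument of Caro and Wei (see Alon and Spencer, 2016). In $\mathbb R^m\oplus\mathbb R^a\oplus\mathbb R^b$, pad each $L_i$ from the second summand and each $M_i$ from the third, so that their dimensions become exactly $(a,b)$. The arcs do not change. Let $d_i$ be the out-degree of $i$, including its loop.

Order the indices uniformly at random, and keep $i$ if it follows all its other out-neighbors. This has probability $1/d_i$. The kept pairs satisfy the hypotheses of Fact 1, so there are at most $\binom{a+b}a$ of them. Hence

$$
\frac{n^2}{\sum_id_i}\le\sum_i\frac1{d_i}\le\binom{a+b}a .\qquad∎
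$$

### B.3 Proposition 3: The Sharp Singular Mass

**Proposition 3.** *Let Assumptions 1 and 2 hold.*

*(i) (Universal bound) If $F$ has $m$ coordinates, or more generally has Jacobian rank at most $m$, then $s\le1-\lambda_m$.*

*(ii) (Rank-deficit bound) If $\dim T(X)-\dim A(X)\le a$ and $\dim T(X)-\dim B(X)\le b$ almost surely, then $s\le1-\binom{a+b}a^{-1}$.*

*(iii) (Sharpness) For all $m,a,b\ge1$, these bounds are attained by states with i.i.d. uniform coordinates.*

*(iv) (Leaving the support) For every $m\ge1$ and $\eta>0$, there is an example with $m$ features in which the matched hybrid lies outside the support of $P$ with probability at least $1-\lambda_m$, while the random-donor hybrid does so with probability below $\eta$.*

*Proof.* *Step 1 (upper bounds).* Condition on the feature value. The states $X,X'$ are then i.i.d., and $T(X)=T(X')$ almost surely. So $T(X)$ is almost surely a fixed subspace $T$.

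Let $L(x)$ and $M(x)$ be the orthogonal complements of $A(x)$ and $B(x)$ in $T$. Then $L(X)\cap M(X)=0$, and $A(X)+B(X')=T$ exactly when $L(X)\cap M(X')=0$. Embed $T$ in $\mathbb R^m$, apply Proposition 2, and average over the feature value. Proposition 1 now gives (i) and (ii).

*Step 2 (extremal features).* For $m=1$, take $F=\max(U,V)$. Given $F$, the position of the maximum is a fair coin in each state, independently. So $U'=V$ with probability $1/4$, and the diagonal is $R$-null.

For $m=a+b$, let $X$ be uniform on $(0,1)^m$, let $U$ consist of its first $b$ coordinates, and set $F_j(x)=\sum_ix_i^j$ for $j\le m$. The Jacobian is a Vandermonde matrix with rescaled rows, so the two deficits are $a$ and $b$. By Newton's identities, $F$ determines exactly the multiset of coordinates. By exchangeability, $X'$ is a uniformly random permutation of $X$.

With probability $1-\binom ma^{-1}$, the block $U'$ contains an entry of $V$. The hybrid then has two equal coordinates, which is an $R$-null event. This attains (ii), and $a=\lfloor m/2\rfloor$ attains (i).

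*Step 3 (support).* In the extremal examples for (i), condition $P$ on all coordinates being at least $\varepsilon$ apart. Exchangeability is preserved, so the tie probabilities do not change, and ties now lie outside the support. As $\varepsilon\to0$, the product of the two marginals converges in total variation to the uniform law. That law gives the excluded region mass $O(\varepsilon)$. This proves (iv). ∎

### B.4 Proposition 4: Nearest-Neighbor Donors

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Give each recipient $i$ a donor $J(i)$, uniform among its $k$ nearest other prompts in a fixed Euclidean norm on the features. The tie-breaking and the uniform choice are randomized independently for each recipient.

**Proposition 4.** *Let Assumption 1 hold, let $F$ be Borel, and let $k/n\to0$.*

*(i) (Large-pool limit) For bounded continuous $g$, the average $\frac1n\sum_ig(X_i,X_{J(i)})$ converges to $\mathbb E\,g(X,X')$ in $L^2$.*

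*(ii) (Dormant units) With $\varphi$ ranging over continuous functions into $[0,1]$,*

$$
s=\lim_{\varepsilon\downarrow0}\ \sup\{\mathbb E_Q\varphi:\ \mathbb E_R\varphi\le\varepsilon\}.
$$

*Proof.* *Step 1 (distinct indices).* Write $F_i=F(X_i)$. We show that $1,J(1),2,J(2)$ are distinct with probability tending to one. By symmetry, $\Pr\{J(1)=2\}=\Pr\{J(2)=1\}=1/(n-1)$. On $\{F_1\ne F_2\}$, Fact 3 shows that the two donors' features converge in probability to different points. On $\{F_1=F_2\}$, the common value is almost surely an atom. The donors are then independent uniform choices from tied sets whose size grows linearly in $n$.

*Step 2 (convergence).* Given all features and the donor map, the states are independent with laws $P(\cdot\mid F=F_i)$. Let $g_1,\dots,g_4$ be bounded and continuous, with conditional means $\bar g_1,\dots,\bar g_4$ given $F$. Step 1 and Fact 3 yield

$$
\mathbb E\bigl[g_1(X_1)g_2(X_{J(1)})g_3(X_2)g_4(X_{J(2)})\bigr]\longrightarrow
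\mathbb E[(\bar g_1\bar g_2)(F_1)]\ \mathbb E[(\bar g_3\bar g_4)(F_2)].
$$

Taking complex exponentials shows that the two pairs converge in law to independent matched pairs. By exchangeability, the first two moments of the average in (i) converge to $\mathbb Eg$ and $(\mathbb Eg)^2$. This proves (i).

*Step 3 (dormant units).* Let $h$ be the $R$-density of the absolutely continuous part of $Q$. If $\mathbb E_R\varphi\le\varepsilon$, then for every $c>0$,

$$
\mathbb E_Q\varphi\le s+c\varepsilon+\mathbb E_R[h;\,h>c].
$$

Letting $\varepsilon\to0$ and then $c\to\infty$ gives the upper bound. For the lower bound, choose a compact $R$-null set $C$ with $Q(C)$ arbitrarily close to $s$. The function $\varphi_t=(1-\operatorname{dist}(\cdot,C)/t)_+$ satisfies $\mathbb E_Q\varphi_t\ge Q(C)$, and $\mathbb E_R\varphi_t\to0$ as $t\to0$. ∎

**The finite-pool bound of Section 4.1.** Among $n$ sorted points $y_1\le\dots\le y_n$ in $[0,1]$, the distance from $y_i$ to its $j$th neighbor is at most $y_{i+j}-y_i$ for $i\le n-j$, and at most $1$ otherwise. These distances sum to at most $2j$. Averaging over $i\le n$ and $j\le k$ gives a mean donor distance of at most $(k+1)/n$. For $Y=\max(U,V)$, the positions of the maxima are independent of all outputs and of the donor map. The same bound therefore holds conditionally on combining two maxima.

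### B.5 Proposition 5: Role Reversal

**Proposition 5.** *Consider the model (3), with donors matched on the output.*

*(i) (Population values) As $\varepsilon\to0$, the indices converge to the entries of Table 2.*

*(ii) (Stability) Fix $k\ge1$ and $\eta>0$. There are $\varepsilon>0$ and $n_0$ such that each $n\ge n_0$ admits a radius $\theta>0$ with the following property. Take any Borel readout uniformly within $\theta$ of $Y_\varepsilon$ on $[0,1]^2\times[-1,1]$, and match donors on that readout. With probability at least $1-\eta$, all empirical matched-swap and zero indices are within $\eta$ of their entries in Table 2.*

*Proof.* *Step 1 (the direct limits).* Write $\beta(u,v)=(1-|u-v|/\varepsilon)_+$. Both $\beta(G_1,G_2)$ and $\beta(0,G_2)$ tend to zero in $L^2$. Hence $Y_\varepsilon\to(G_3)_+$ in $L^2$, and

$$
2\,\mathrm{Var}\,Y_\varepsilon\to2\bigl(\tfrac16-\tfrac1{16}\bigr)=\tfrac5{24}.
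$$

Random-donor hybrids have the clean law, and $\mathbb E(G_3)_+^2=1/6$. This gives the random-donor and zero columns. A matched pair shares $Y_\varepsilon$, so $(G_3)_+-(G_3')_+\to0$ in $L^2$. The matched index of $G_3$ therefore tends to zero.

For the matched index of $G_1$, it remains to prove $\mathbb E\,\beta(G_1',G_2)^2\to1/8$. The case of $G_2$ is symmetric.

*Step 2 (two regimes).* Let $S=\{|G_1-G_2|>\varepsilon\}$, and put

$$
E_-=S\cap\{G_3<0\},\qquad E_+=S\cap\{0<Y_\varepsilon<1-\varepsilon\}.
$$

Each event has probability tending to $1/2$, and the output has opposite signs on them. Both states have law $P$ and share their output. So both lie in $E_-$ with probability tending to $1/2$, and likewise for $E_+$.

Condition on the output and on both states lying in $E_+$. There $G_3=Y_\varepsilon+\varepsilon\max(G_1,G_2)$, a change of variables with unit Jacobian. Thus $(G_1,G_2)$ and $(G_1',G_2')$ are independent and uniform on $S$. It follows that $\beta(G_1',G_2)\ne0$ with probability $O(\varepsilon)$.

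Now condition on the output and on both states lying in $E_-$. The two states share the maximum $t=-Y_\varepsilon/\varepsilon$. In each state, independently, the position of the maximum is a fair coin and the other coordinate is uniform on $(0,t-\varepsilon)$. There are three cases.

- With probability $1/4$, $G_1'=G_2=t$ and $\beta=1$.
- With probability $1/2$, exactly one of $G_1',G_2$ equals $t$, and $\beta=0$.
- Otherwise, $\beta\ne0$ with probability at most $\min\{1,2\varepsilon/(t-\varepsilon)\}$.

The last case contributes $o(1)$ by dominated convergence, since $t=\max(G_1,G_2)$ has a fixed unconditional law. Hence $\mathbb E\,\beta(G_1',G_2)^2\to\frac12\cdot\frac14$, and the index tends to $\frac18\big/\frac5{24}=\frac35$. This proves (i).

*Step 3 (stability).* Choose $\varepsilon$ by (i). Then choose $n_0$ by Proposition 4(i), so that for $n\ge n_0$ the estimates for $Y_\varepsilon$ are within $\eta/2$ of Table 2 with probability at least $1-\eta/2$.

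Fix such an $n$. The piecewise linear function $Y_\varepsilon$ has nonzero gradient almost everywhere, so its law has no atoms. Almost surely, the distances from each pool output to the others are distinct and the empirical variance is positive. For small $\theta$, with probability at least $1-\eta/2$, every perturbation of size at most $\theta$ therefore leaves the neighbor lists unchanged and moves each estimate by at most $\eta/2$. ∎
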